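\documentclass[review,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Finite time Pinning Synchronization with the Fewest Controllers
under Unknown Time-Varying Node Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how many nodes of a linearly coupled network must carry
a controller if it is to synchronize in finite time, when the common node
dynamics is an unknown time-varying Lipschitz function. For strong coupling
and full state feedback, we give a necessary and sufficient condition on the
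set of controlled nodes. On the complete directed graph with $m$ nodes and
generic weights, exactly $\lceil m/3\rceil$ controllers are needed, although
one suffices for exponential synchronization. The fraction also tends to $1/3$
on generically weighted random graphs and expanders of large degree. For
differentiable node dynamics on the generically weighted complete graph, we
find the exact trade-off between smoothness and the number of controllers.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Pinning control aims to bring a whole network to a given trajectory by acting
on few nodes. A standard model is
\begin{equation}\label{net}
\dot x_i(t)=f(x_i(t),t)+c\sum_{j=1}^m a_{ij}x_j(t)+u_i(t),
\qquad u_i=0\ \text{ for } i\notin S,
\end{equation}
where $x_i\in\R^n$, $i=1,\dots,m$, $c>0$, $S\ne\emptyset$ is the set of
controlled nodes, and the target satisfies $\dot s=f(s,t)$.

Chen, Liu and Lu \cite{CLL} showed that, for irreducible and strong coupling,
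the single controller $u_1=-c\varepsilon(x_1-s)$ gives exponential
synchronization. To obtain finite time synchronization, Lu, Liu and Chen
\cite{LLC} add the terms
\begin{equation}\label{llc}
\frac{\sum_j\tilde a_{ij}(x_j-s)}{\|\sum_j\tilde a_{ij}(x_j-s)\|_1},
\qquad i=1,\dots,m,
\end{equation}
where $\tilde a_{11}=a_{11}-\varepsilon$ and the other entries are unchanged.
Both designs need to know only a Lipschitz constant of $f$. In \eqref{llc} only
one node sees the target, but all $m$ nodes carry a nonlinear term. So we ask:
\emph{at how many nodes is a controller really needed, if the other nodes keep
their linear coupling?}

Earlier results lie on two sides of this question. For a known linear system,
Kalman's rank condition gives finite time stabilization \cite{Kor,BB}, and one
input is often enough. Model-based control of nonlinear networks through
flatness is studied in \cite{ZF,SN}. For uncertain systems, the standard finite
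time and prescribed time designs assume a triangular structure \cite{HLY,ZS}.
Its counterpart on a graph is a zero forcing set, which characterizes
controllability for all weights \cite{MZC}. On the complete graph such a set
has at least $m-1$ nodes. We know of no earlier result which locates the answer
between $1$ and $m-1$.

In this paper, we find the exact condition on $S$ for strong coupling
(Theorems \ref{suff} and \ref{nec}). For generic weights, it gives
$\lceil m/3\rceil$ controllers on the complete graph, and about $m/3$ on every
graph in which any two large sets of nodes are joined (Theorem \ref{third}).
If the arcs leaving each node have distinct weights, a single controller works
only on chain-like networks (Theorem \ref{single}). Smoothness of $f$ lowers
the number according to an integral test (Theorems \ref{static} and
\ref{dini}).

Our controllers measure the errors of all nodes, so unlike \eqref{llc} they
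are not distributed in general. Our lower bounds hold for all causal
controllers, distributed or not. They use the dependence of $f$ on time, and
are not claimed for autonomous $f$ or for $f$ known in advance.

\section{Basic concepts and notation}

The coupling matrix $A=(a_{ij})$ has nonnegative off-diagonal entries and zero
row sums. Its graph has an arc $j\to i$ if $i\ne j$ and $a_{ij}>0$. The unit
vectors of $\R^m$ are $b_1,\dots,b_m$, and $\one_I=\sum_{i\in I}b_i$. The norm
$\|\cdot\|$ is Euclidean for vectors, the Frobenius norm for $m\times n$ states
and inputs, and the operator norm for Jacobians.

\begin{Definition}
For $L>0$, the class $\F_L$ consists of all $f(x,t)$ which are measurable in
$t$ and $L$-Lipschitz in $x$, with $f(0,\cdot)$ locally integrable. A modulus
is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which
vanishes exactly at $0$. The class $\F_{L,\omega}$ consists of those
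$f\in\F_L$ which are differentiable in $x$ and satisfy
$\|D_xf(x,t)-D_xf(x',t)\|\le\omega(\|x-x'\|)$.
\end{Definition}

Let $e(t)$ be the $m\times n$ matrix with rows $e_i=x_i-s$. Then \eqref{net}
becomes
\begin{equation}\label{err}
\dot e=cAe+g(e,t)+u,\qquad g_i(e,t)=f(s(t)+e_i,t)-f(s(t),t).
\end{equation}
For a subspace $R\subset\R^m$, we write $e\in R$ if all columns of $e$ lie in
$R$.

\begin{Definition}
A controller on $S$ for a class $\F$ assigns to each initial state and each
$f\in\F$ a locally integrable input $u$ with $u_i=0$ for $i\notin S$. It must
be causal: if two functions $f$ agree at all times before $t$, then their
inputs agree almost everywhere before $t$. It synchronizes $\F$ in finite time
if, for every initial state and every $f\in\F$, we have $e(t)=0$ for all large
$t$.
\end{Definition}

These are the nonanticipating strategies of differential games \cite{EK}. They
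include static, dynamic, adaptive and sampled feedbacks with a well defined
closed loop.

Put $K_0=\spn\{b_i:i\in S\}$ and $K_{j+1}=K_j+AK_j$. The set $S$ is
\emph{controllable with index $\nu$} if $\nu$ is the least integer with
$K_{\nu-1}=\R^m$.

For $v\in\R^m$ and $\phi:\R\to\R$, write
$\phi(v)=(\phi(v_1),\dots,\phi(v_m))^T$, and let
\[
P(v)=\{\phi(v):\phi(0)=0\}.
\]
This space contains $v$. It is spanned by the indicators of the level sets on
which $v$ is nonzero.

\begin{Definition}
A step $R\to R'$ between subspaces of $\R^m$ is a choice of finitely many
vectors $v^l\in R$ such that
\[
R'=R+\spn\{Av^l\}\qquad\text{and}\qquad P(v^l)\subset R'\ \text{ for all } l.
\]
The set $S$ is forcing if finitely many steps lead from $K_0$ to $\R^m$. The
least size of a forcing set is $N(A)$. A subspace $R$ is closed if every step
from $R$ ends at $R$.
\end{Definition}

We shall use three simple facts.
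\begin{enumerate}
\item[(F1)] Unit vectors of $R$ can always be used in a step. So $K_0\to K_1$
is a step, and zero forcing sets are forcing. Forcing sets are controllable.
\item[(F2)] If $R+AR=\R^m$, then $R\to\R^m$ is a step. So $S$ is forcing if
$\nu\le3$.
\item[(F3)] $S$ is not forcing if and only if $K_0$ lies in a closed subspace
$R\ne\R^m$.
\end{enumerate}
For (F3), note that a space of largest dimension reached from $K_0$ is closed.
Conversely, the vectors of a step from a subspace of $R$ also define a step
from $R$, so steps cannot leave a closed $R$.

A property holds for \emph{generic weights} on a directed graph if it holds for
all positive arc weights outside the zero set of a nonzero polynomial. A matrix
whose entries are polynomials in the weights has, for generic weights, the
largest rank that it takes over all real weights. We need the following
consequence of Edmonds' matroid intersection theorem.

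\begin{lemma}[Lov\'asz \cite{Lov}]\label{lov}
Let $\alpha_a$ be vectors and $\beta_a$ linear functionals, in finite
dimensions, indexed by a finite set $E$. The largest rank of the map
$z\mapsto\sum_a t_a\beta_a(z)\alpha_a$, over real $t_a$, equals the minimum of
\[
\dim\spn\{\alpha_a:a\in E_1\}+\dim\spn\{\beta_a:a\in E_2\}
\]
over all partitions $E=E_1\cup E_2$.
\end{lemma}

\section{Finite time synchronization from a given set of nodes}

In this section, we show that, for strong coupling, $\F_L$ can be synchronized
in finite time exactly from the forcing sets.

\begin{theorem}\label{suff}
Suppose that $S$ is forcing. There is $c_0=c_0(A,S)$ such that, for
$c\ge c_0L$ and any $T>0$, a sampled state feedback on $S$ gives $e(t)=0$ for
$t\ge T$, for all initial states and all $f\in\F_L$. The feedback does not
depend on $f$, and $\|e(t)\|+\|u(t)\|\le C\|e(0)\|$ with $C=C(A,S,c,L,T)$.
\end{theorem}

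\begin{proof}
Call a subspace $R$ \emph{fast} if there is $M$ with the following property.
For every $\epsilon\in(0,1/2]$ and every $d\in R$ there is a sampled feedback
of duration at most $\epsilon$, called a \emph{move by $d$ with accuracy
$\epsilon$}, such that for every starting time, starting state $e^0$ and
$f\in\F_L$,
\begin{equation}\label{fast}
\|e^{\rm end}-e^0-d\|\le\epsilon\rho,\qquad
\|e(t)\|+\|u(t)\|\le\epsilon^{-M}\rho,
\end{equation}
where $\rho=\|e^0\|+\|d\|$. It is enough to obtain, for all small $\tau$,
duration and relative error $O(\tau\log\frac1\tau)$, with a peak bounded by
$\rho$ times a power of $1/\tau$. Indeed, we can then take for $\tau$ a fixed
large power of $\epsilon$. Constants in $O(\cdot)$ may depend on $A,S,c,L$.

The space $K_0$ is fast. Apply $u=d/\tau$ for a time $\tau$. Gronwall's
inequality gives $e(t)=O(\rho)$, so the final error is $O(\tau\rho)$.

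Fix a sequence of steps from $K_0$ to $\R^m$, with all $\|v^l\|=1$. For a step
$R\to R'$, a fixed linear map applied to each column writes every $d\in R'$ as
\[
d=d^0+\sum_l Av^l(z^l)^T,\qquad d^0\in R,\qquad
\|d^0\|+\sum_l\|z^l\|\le\gamma\|d\|,
\]
with $z^l\in\R^n$. Take one $\gamma$ for all the steps, and put $c_0=2\gamma$.
We suppose that $R$ is fast and prove that $R'$ is fast.

\emph{1. An excursion.} Let $v=v^l$, $z=z^l$ and $w=vz^T/(c\tau)\in R$. Move by
$w$ with accuracy $\tau^2$, wait for a time $\tau$ with $u=0$, and move by $-w$
with accuracy $\tau^2$. Suppose that the starting state and $z$ are $O(\rho)$.
Each of the two moves has error $O(\tau\rho)$. While we wait, $e$ and $\dot e$
are $O(\rho/\tau)$, so $e(t)=w+O(\rho)$. By \eqref{err}, the total displacement
is
\[
Avz^T+\int g(w,t)\,dt+O(\tau\rho),
\]
where the integral is over the waiting time. Row $i$ of $g(w,t)$ depends on $i$
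only through $v_i$, and vanishes if $v_i=0$. Hence the integral lies in
$P(v)\subset R'$. Its norm is at most $L\|z\|/c$.

\emph{2. A round.} Move by $d^0$ with accuracy $\tau$, and then make the
excursion for each $l$. As $\gamma L/c\le1/2$, a round which starts at $e$ has
displacement
\begin{equation}\label{round}
d+\zeta+O\big(\tau(\|e\|+\|d\|)\big),\qquad \zeta\in R',\quad
\|\zeta\|\le\|d\|/2.
\end{equation}

\emph{3. Correction.} Let $e^*=e^0+d$, and let $\Pi$ be the orthogonal
projection on $R'$. After $j$ rounds, measure the state $e^j$ and make a round
with $\Pi(e^*-e^j)$ in place of $d$. Put $\alpha_j=\|\Pi(e^*-e^j)\|$ and
$\beta_j=\|(I-\Pi)(e^*-e^j)\|$, so that $\alpha_0\le\rho$ and $\beta_0=0$.
While $\alpha_j,\beta_j\le\rho$, \eqref{round} gives
\[
\alpha_{j+1}\le\alpha_j/2+O(\tau\rho),\qquad
\beta_{j+1}\le\beta_j+O(\tau\rho).
\]
For small $\tau$ the bounds $\alpha_j,\beta_j\le\rho$ therefore persist for
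$\lceil\log_2\frac1\tau\rceil$ rounds. After these rounds, the duration and the
relative error are $O(\tau\log\frac1\tau)$, and the peak is
$O(\tau^{-2M-1}\rho)$. Thus $R'$ is fast.

By induction $\R^m$ is fast. Choose $j_0\ge1$ with $2^{1-j_0}\le T$. For
$j=j_0,j_0+1,\dots$, measure the current state $e^j$ and move by $-e^j$ with
accuracy $2^{-j}$. Then $\|e^{j+1}\|\le2^{1-j}\|e^j\|$. So the peaks, which are
at most $2^{1+jM}\|e^j\|$, are bounded by $C\|e(0)\|$ and tend to zero. The
total duration is at most $T$. At its end $e=0$, and we put $u=0$ from then on.
\end{proof}

For the converse we use functions of the form
\begin{equation}\label{adv}
f(x,t)=\big(\phi_t(x^1-s^1(0)),0,\dots,0\big)^T,\qquad\phi_t(0)=0.
\end{equation}
Then $s$ is constant, and the first column $y$ of $e$ satisfies
$\dot y-cAy-\phi_t(y)\in K_0$.

\begin{lemma}\label{evade}
Let $\F$ be $\F_L$ or $\F_{L,\omega}$, and let $\Phi$ be the set of all $\phi$
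with $\phi(0)=0$ for which $\phi_t\equiv\phi$ in \eqref{adv} gives $f\in\F$.
Let $\Lambda\subset K_0^\perp$ be finite, $V(y)=\max_{\ell\in\Lambda}\ell^Ty$,
$r\ge0$ and $\kappa>0$. Suppose that for each $\ell\in\Lambda$ and each $y$
with $V(y)>r$ there is $\phi\in\Phi$ with
\begin{equation}\label{hyp}
\ell^T(cAy+\phi(y))\ge-\kappa V(y).
\end{equation}
Fix a controller and an initial state. Suppose that $\phi_t$ has been chosen
for $t<t_0$, and that $V(y(t_0))\ge V_0\ge r$ with $V_0>0$. Then
$\phi_t\in\Phi$ can be continued, piecewise constant in $t$, so that
\[
V(y(t))\ge V_0\exp(-3\kappa(t-t_0))
\]
up to the time $t_1=t_0+(3\kappa)^{-1}\log(V_0/r)$. Here $t_1=\infty$ if $r=0$.
\end{lemma}

\begin{proof}
Suppose that the bound holds up to $t'<t_1$. Put $y'=y(t')$ and $V'=V(y')>r$.
Choose $\ell\in\Lambda$ with $\ell^Ty'=V'$, and choose $\phi$ by \eqref{hyp} at
$y'$. There is $\eta>0$, depending only on $\Lambda,A,c,L,\kappa$, such that
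$\|y-y'\|\le\eta V'$ implies
\[
\ell^Ty\ge\tfrac23V',\qquad
\ell^T(cAy+\phi(y))\ge-2\kappa V'\ge-3\kappa\,\ell^Ty.
\]
Keep $\phi_t=\phi$ until $\|y(t)-y'\|=\eta V'$ or $t=t_1$. Since
$\ell\perp K_0$, on this interval
$V(y(t))\ge\ell^Ty(t)\ge V'\exp(-3\kappa(t-t'))$. Then repeat. By causality,
later choices do not change the earlier trajectory.

Suppose that the switching times had a finite limit $t^*$. Put $\phi_t=0$ for
$t\ge t^*$. This gives $f\in\F$, and its solution is continuous at $t^*$. But
between successive switching times $y$ moves by at least
$\eta V_0\exp(-3\kappa(t^*-t_0))$, a contradiction.
\end{proof}

\begin{theorem}\label{nec}
Suppose that $S$ is not forcing, and let $c,L>0$ be arbitrary. There are a
subspace $R\ne\R^m$ and $\kappa>0$ such that, for every controller on $S$ and
every initial state with $e(0)\notin R$, some $f\in\F_L$ gives
\[
\inf_{t\ge0}\ \exp(3\kappa t)\|e(t)\|>0.
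\]
In particular, no controller on $S$ synchronizes $\F_L$ in finite time.
\end{theorem}

\begin{proof}
Take $R$ from (F3). After renumbering the coordinates of $\R^n$, we have
$y(0)\notin R$. Define
\[
Y_0=\R^m,\qquad Y_{j+1}=R+\spn\{Av:v\in R,\ P(v)\subset Y_j\}.
\]
These spaces decrease, so $Y_{J+1}=Y_J$ for some $J$. Then $R\to Y_J$ is a
step, and hence $Y_J=R$.

For $y\in\R^m$ and $\sigma\ne0$, let $I(\sigma)=\{i:y_i/\sigma>1\}$. Every
Lipschitz $\phi$ with $\phi(0)=0$ satisfies
\begin{equation}\label{layer}
\phi(y)=\int_\R\sign(\sigma)\,\phi'(\sigma)\,\one_{I(\sigma)}\,d\sigma.
\end{equation}
Let $h_j(y)$ be the measure of $\{\sigma:\one_{I(\sigma)}\notin Y_j\}$. Note
that $h_0=0$. We claim that
\begin{equation}\label{claim}
\dist(Ay,Y_{j+1})\le C_1\big(\dist(y,R)+h_j(y)\big),\qquad 0\le j<J.
\end{equation}

Let $Q$ be the span of those $\one_{I(\sigma)}$ which lie in $Y_j$. The sets
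$I(\sigma)$ form two chains, one for each sign of $\sigma$, and sets from
different chains are disjoint. So $Q$ is spanned by indicators of disjoint
sets. Hence $P(v)\subset Q\subset Y_j$ for $v\in Q$, and
$A(R\cap Q)\subset Y_{j+1}$. By \eqref{layer} with $\phi(\sigma)=\sigma$, we
have $\dist(y,Q)\le\sqrt m\,h_j(y)$. Finally,
\[
\dist(y,R\cap Q)\le C\big(\dist(y,R)+\dist(y,Q)\big),
\]
because for fixed $Q$ both sides are norms on $\R^m/(R\cap Q)$, and only
finitely many $Q$ occur. This proves \eqref{claim}.

For $j=1,\dots,J$, choose a nonempty finite set $\Lambda_j=-\Lambda_j$ which
spans $Y_j^\perp$, such that $\ell_j^T\one_I\ne0$ whenever $\ell_j\in\Lambda_j$
and $\one_I\notin Y_j$. This only requires avoiding finitely many proper
subspaces of $Y_j^\perp$. For $0<\theta<1$ let
\[
\Lambda=\Big\{\sum_{j=1}^J\theta^j\ell_j:\ell_j\in\Lambda_j\Big\}
\subset R^\perp .
\]
For $\ell\in\Lambda$, the lowest power of $\theta$ in $\ell^T\one_I$ comes from
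the first $j$ with $\one_I\notin Y_j$. So there is $\mu>0$ such that, for all
small $\theta$, $|\ell^T\one_I|\ge\mu\theta^j$ whenever $\one_I\notin Y_j$.

Given $\ell$ and $y$, define $\phi$ by $\phi(0)=0$ and
$\phi'(\sigma)=L\sign(\sigma)\sign(\ell^T\one_{I(\sigma)})$. Put
$h=\max_j\theta^jh_j(y)$. By \eqref{layer} and \eqref{claim},
\begin{align*}
\ell^T\phi(y)&=L\int_\R|\ell^T\one_{I(\sigma)}|\,d\sigma\ge L\mu h,\\
|\ell^TAy|&\le\sum_{j=1}^J\theta^j\|\ell_j\|\dist(Ay,Y_j)
\le C_2\big(\dist(y,R)+\theta h\big),
\end{align*}
where $C_2$ does not depend on $\theta$. Fix a small $\theta$ with
$cC_2\theta\le L\mu$. Then
\[
\ell^T(cAy+\phi(y))\ge-cC_2\dist(y,R).
\]
The function $V(y)=\sum_j\theta^j\max_{\ell_j\in\Lambda_j}\ell_j^Ty$ is a norm
on $\R^m/R$. Thus \eqref{hyp} holds with $r=0$ and some $\kappa$, and Lemma
\ref{evade} completes the proof.
\end{proof}

\begin{remark}
Gaining new directions by short and large excursions is a classical idea; see
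\cite{Wil,JK}. What is special here is that the unknown error of an excursion
along $v$ lies in $P(v)$, and can be corrected by the same excursions. Lemma
\ref{evade} is an evasion argument in the spirit of \cite{PM}.
\end{remark}

\section{The least number of controllers}

By Theorems \ref{suff} and \ref{nec}, $N(A)$ is the least number of controllers
which synchronize $\F_L$ in finite time for strong coupling. In this section,
we estimate it from the graph.

\begin{lemma}\label{gen}
On the complete directed graph with generic weights, every set $S$ of $p$ nodes
is controllable with index $\nu=\lceil m/p\rceil$. If $\nu\ge2$, then also
\begin{equation}\label{G}
\one_I\notin K_{\nu-2}\quad\text{for every nonempty $I$ disjoint from $S$.}
\end{equation}
\end{lemma}

\begin{proof}
Always $\dim K_j\le(j+1)p$. Put $\nu=\lceil m/p\rceil$. Cover the nodes by $p$
disjoint paths which start in $S$ and have at most $\nu$ nodes each. Give their
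arcs weight $1$ and all other arcs weight $0$. Then $K_{\nu-1}=\R^m$, so this
also holds generically.

Given $I$, pick $i\in I$. As $(\nu-1)p<m$, we can instead take disjoint paths
of exactly $\nu-1$ nodes which avoid $i$. Then $K_{\nu-2}$ is the coordinate
space of these paths, and $\dim(K_{\nu-2}+\R\one_I)=(\nu-1)p+1$. This dimension
is again the generic one, which proves \eqref{G}. There are only finitely many
$S$ and $I$.
\end{proof}

For a directed graph $G$, let $k(G)$ be the largest $k$ for which there are two
disjoint sets of $k$ nodes with no arc from the first to the second.

\begin{theorem}\label{third}
Let $G$ be a directed graph with $m$ nodes and $k=k(G)$. For generic weights,
\begin{equation}\label{bounds}
\frac{m-5k-2}{3}\le N(A)\le\frac{m+8k+4}{3}.
\end{equation}
If $G$ is complete, then $N(A)=\lceil m/3\rceil$ for generic weights.
\end{theorem}

\begin{proof}
\emph{1. The complete graph.} If $|S|\ge m/3$, then $\nu\le3$ by Lemma
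\ref{gen}, and $S$ is forcing by (F2). Otherwise $\nu\ge4$. A vector $v$ used
in a step from $K_1$ has $P(v)\subset K_2\subset K_{\nu-2}$. So each level set
$I$ on which $v\ne0$ has $\one_{I\setminus S}\in K_{\nu-2}$, and $I\subset S$
by \eqref{G}. Hence $v\in K_0$ and $Av\in K_1$. Thus $K_1$ is closed, and $S$
is not forcing.

\emph{2. The upper bound.} Any $4k+3$ nodes contain a directed path with three
nodes. To see this, split them into sets $X_1,X_2,X_3$ of sizes $k+1$, $2k+1$,
$k+1$. At most $k$ nodes of $X_2$ have no arc from $X_1$, and at most $k$ have
no arc to $X_3$.

So a maximal family of disjoint three-node paths misses at most $4k+2$ nodes.
Let $S$ consist of the missed nodes and the first node of each path. Then
$|S|\le(m+8k+4)/3$. As in Lemma \ref{gen}, $K_2=\R^m$ for generic weights, so
$S$ is forcing.

\emph{3. A rank inequality.} For generic weights, all subspaces $Z,Z'$ spanned
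by indicator vectors satisfy
\begin{equation}\label{rank}
\dim(Z'+AZ)\ge\min\{m-k,\ \dim Z'+\dim Z-2k-1\}.
\end{equation}
There are finitely many such pairs, so fix one. Apply Lemma \ref{lov} to the
map
\[
Z\to\R^m/Z',\qquad
z\mapsto Az=\sum_{j\to i}a_{ij}(z_j-z_i)\,b_i \pmod{Z'} .
\]
Its generic rank is $r_1+r_2$ for some partition $E_1\cup E_2$ of the arcs.
Here $r_1$ is the rank modulo $Z'$ of the vectors $b_i$ from $E_1$, and $r_2$
is the rank on $Z$ of the functionals $z_j-z_i$ from $E_2$.

Let $U$ be the set of nodes which receive no arc of $E_1$. Then
$r_1\ge m-\dim Z'-|U|$, which gives \eqref{rank} if $|U|\le k$. Otherwise take
$X\subset U$ with $|X|=k+1$. All arcs into $X$ lie in $E_2$, and at most $k$
nodes outside $X$ send no arc into $X$. A vector on which the functionals from
$E_2$ vanish is determined by its entries at these nodes and on $X$. Hence
$r_2\ge\dim Z-2k-1$, and \eqref{rank} follows.

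\emph{4. The lower bound.} Let $|S|=p<m$, and let
$K_0=R_0\to R_1\to\dots\to R_J=\R^m$ be steps. Let $Z_j$ be the span of the
indicator vectors in $R_j$, and put $d_j=\dim Z_j$. Each vector $v$ used to
reach $R_j$ satisfies $v\in P(v)\subset Z_j$. Therefore
$Z_j\subset R_j\subset K_0+AZ_j$. It follows that
$Z_j+AZ_j\subset K_0+AZ_j$ and $R_j+AR_j\subset K_0+AR_j$, so
\begin{equation}\label{dims}
\dim(Z_j+AZ_j)\le d_j+p,\qquad \dim(R_j+AR_j)\le d_j+2p.
\end{equation}
By \eqref{rank} and the first inequality, every $j$ satisfies
\[
d_j\le p+2k+1\qquad\text{or}\qquad d_j\ge m-k-p.
\]
The first alternative holds for $j=0$ and the second for $j=J$. So there is
$j<J$ such that the first holds for $j$ and the second for $j+1$. Now
$Z_{j+1}+AK_0\subset R_j+AR_j$. By \eqref{rank} and \eqref{dims},
\[
m-3k-1\le\dim(Z_{j+1}+AK_0)\le d_j+2p\le3p+2k+1.
\]
This is the lower bound in \eqref{bounds}.
\end{proof}

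\begin{remark}
Let each arc be present independently with probability $d/m$, where
$3\le d\le m$. For $k=\lceil3m\log d/d\rceil$, the probability that $k(G)\ge k$
is at most $\binom mk^2\exp(-dk^2/m)\le d^{-k}$. So for generic weights, with
probability tending to one as $m\to\infty$,
\[
N(A)=\Big(\frac13+O\Big(\frac{\log d}{d}\Big)\Big)m .
\]
Next take a $d$-regular graph whose other adjacency eigenvalues are at most
$\lambda$ in absolute value, and weight the two directions of each edge
separately. The expander mixing lemma gives $k(G)\le\lambda m/d$. So for
generic weights $N(A)/m\to1/3$ as $\lambda/d\to0$ and $m\to\infty$.
\end{remark}

We now turn to the setting of \cite{CLL}, with one controlled node.

\begin{theorem}\label{single}
Suppose that $m\ge3$ and that the arcs leaving each node have distinct weights.
Then $S=\{1\}$ is forcing if and only if it is controllable and, for every
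$j\le m-3$, exactly one node is at distance $j$ from node $1$.
\end{theorem}

\begin{proof}
The vector $A^jb_1$ is positive at the nodes at distance $j$ and zero at more
distant nodes. So if each distance up to $j$ is taken by one node, $K_j$ is the
coordinate space of these nodes. Under the stated condition,
$K_0\to\dots\to K_{m-2}$ are therefore steps by (F1), and $K_{m-2}\to\R^m$ is a
step by (F2).

Conversely, let $S$ be forcing. It is controllable, so every node can be
reached from node $1$. Suppose that the condition first fails at $j\le m-3$,
and let $D$ be the set of nodes at distance at most $j$. Then $|D|\ge j+2$.

By (F3), some step enlarges $K_j$. It uses a vector
$v\in K_j\setminus K_{j-1}$. The entries of $v$ at distance $j$ are
proportional to the weights of arcs leaving one node, so they are distinct and
nonzero. Hence $K_{j+1}\supset K_{j-1}+P(v)$ contains $b_i$ for all $i\in D$.
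As $\dim K_{j+1}\le j+2$, these vectors span $K_{j+1}$, and $|D|=j+2<m$. Then
no node is at distance $j+1$, so the nodes outside $D$ cannot be reached, a
contradiction.
\end{proof}

\section{Continuous controllers and smooth node dynamics}

In this section, we first give a continuous time-invariant controller. It
covers the sets used for the upper bounds in Theorem \ref{third}. It also works
for a larger index $\nu$ if
\begin{equation}\label{test}
\int_0^1\omega(r)^{1/(\nu-3)}\,\frac{dr}{r}<\infty .
\end{equation}
We then show that this test is sharp.

\begin{theorem}\label{static}
Suppose that $S$ is controllable with index $\nu$. There is $c_0=c_0(A,S)$ such
that, for $c\ge c_0L$, a continuous feedback $u=u(e)$ on $S$ synchronizes in
finite time
\begin{enumerate}
\item[(a)] the class $\F_L$, if $\nu\le3$;
\item[(b)] the class $\F_{L,\omega}$, if $\nu\ge4$ and \eqref{test} holds.
\end{enumerate}
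\end{theorem}

\begin{proof}
Put $q=\max\{\nu-3,0\}$. In case (a), read $\omega\equiv L$ below. Let $\Pi_j$
be the orthogonal projection on $K_j\cap K_{j-1}^\perp$, with $K_{-1}=\{0\}$.
For $\lambda\ge1$ define
\[
D_\lambda=\sum_{j=0}^{\nu-1}\lambda^j\Pi_j,\qquad
A_0=\sum_{j=0}^{\nu-2}\Pi_{j+1}A\Pi_j .
\]
Since $\Pi_iA\Pi_j=0$ for $i>j+1$, the matrix
$D_\lambda AD_\lambda^{-1}-\lambda A_0$ is bounded in $\lambda$. Also, $A_0$
maps the range of $\Pi_j$ onto that of $\Pi_{j+1}$, so $(A_0,\Pi_0)$ is
controllable. By pole placement, there are a matrix $F$ with range in $K_0$ and
a symmetric $H\ge I$ with $H(A_0+F)+(A_0+F)^TH\le-6H$. Write
$|\xi|=(\operatorname{tr}\xi^TH\xi)^{1/2}$, and take
\[
u=c\lambda F\xi,\qquad \xi=D_\lambda e .
\]

\emph{1. Decay for fixed $\lambda$.} We have $\|e\|\le|\xi|$, and the rows of
$e$ outside $S$ have total norm $\|(I-\Pi_0)e\|\le|\xi|/\lambda$. Row $i$ of
$g$ has norm at most $L\|e_i\|$. In case (b), moreover, $g=eJ^T+w$, where
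$J=D_xf(s(t),t)$ and $\|w_i\|\le\min\{2L,\omega(\|e\|)\}\|e_i\|$, and
$D_\lambda(eJ^T)=\xi J^T$. The matrix $D_\lambda$ is the identity on $K_0$ and
has operator norm $\lambda^{\nu-1}$. Treating the rows in $S$ and outside $S$
separately, we get in both cases
\[
|D_\lambda g|\le C'\big(L+\lambda^{q+1}\min\{L,\omega(|\xi|)\}\big)|\xi| .
\]
Since $D_\lambda u=u$, for $c\ge L$ the derivative of $\log|D_\lambda e|$ along
\eqref{err}, with $\lambda$ held fixed, is at most
\begin{equation}\label{rate}
-c\lambda\Big(3-\frac C\lambda
-\frac{C\lambda^q}{c}\min\{L,\omega(|\xi|)\}\Big).
\end{equation}
Here $C\ge1$ depends only on $A$ and $S$. Put $\lambda_0=C$ and $c_0=C^{q+1}$.
Then \eqref{rate} is at most $-c\lambda$ for $\lambda=\lambda_0$ and all
$e\ne0$.

\emph{2. Larger gains near the target.} There is a smooth nondecreasing
function $\psi\ge0$, with $\int_1^\infty\psi(\lambda)\lambda^{-2}d\lambda
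<\infty$, such that \eqref{rate} is at most $-c\lambda$ whenever
$\lambda\ge\lambda_0$ and $|\xi|\le\exp(-\psi(\lambda))$.

In case (a), take $\psi=0$. In case (b), let $\psi_0(\lambda)$ be the least
$a\ge0$ with $C\lambda^q\omega(\exp(-a))\le c$. By Fubini's theorem and
\eqref{test},
\[
\int_1^\infty\frac{\psi_0(\lambda)}{\lambda^2}\,d\lambda
\le\int_0^\infty\Big(\frac{C\omega(\exp(-a))}{c}\Big)^{1/q}da<\infty .
\]
Let $\psi(\lambda)$ be the average of $\psi_0(\sigma\lambda)$ against a smooth
probability density supported in $1\le\sigma\le2$. Then
$\psi_0(\lambda)\le\psi(\lambda)\le\psi_0(2\lambda)$, as required.

\emph{3. The feedback.} Choose $M$ with
$\big|\lambda\,\partial_\lambda\log|D_\lambda e|\big|\le M-2$ for all $\lambda$
and $e\ne0$. Put
\[
W(\lambda,e)=\log|D_\lambda e|+M\log\lambda+\psi(\lambda),
\]
so that $2/\lambda\le\partial_\lambda W\le2M/\lambda+\psi'(\lambda)$. Use the
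gain $\lambda(e)$, defined as the least $\lambda\ge\lambda_0$ with
$W(\lambda,e)\ge0$. It is locally Lipschitz for $e\ne0$. As $e\to0$, we have
$\lambda(e)\to\infty$ and $u=O(\lambda^{1-M})\to0$. So $u$ is continuous, with
$u(0)=0$.

While $\lambda(e)=\lambda_0$, the function $W(\lambda_0,e)$ decreases at rate
at least $c\lambda_0$. So $\lambda(e)$ exceeds $\lambda_0$ after a finite time.
Where $\lambda(e)>\lambda_0$, we have $W(\lambda(e),e)=0$, hence
$|\xi|\le\exp(-\psi(\lambda))$. Differentiating this identity gives
$\dot\lambda\,\partial_\lambda W\ge c\lambda$. So $\lambda$ increases, and
while $e\ne0$,
\[
\frac{d}{dt}\int_{\lambda(e(t))}^\infty
\Big(\frac{2M}{\sigma}+\psi'(\sigma)\Big)\frac{d\sigma}{\sigma}\le-c .
\]
The integral is positive, and it is finite by part 2. Hence $e$ reaches zero in
finite time. It cannot leave zero, because $\lambda$ would have to decrease
from infinity. In particular, solutions are unique in forward time.
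\end{proof}

\begin{remark}
A gain defined implicitly by a Lyapunov function comes from Korobov \cite{Kor};
see also \cite{PEP}. For smooth $f$, finite time stabilization by the linear
approximation is a familiar use of that method. The last integral plays the
role of the distance function in \cite[Remark 1]{LLC}. The new point is the
test \eqref{test} and its sharpness.
\end{remark}

\begin{theorem}\label{dini}
Suppose that $S$ is controllable with index $\nu\ge4$, that \eqref{G} holds,
and that the integral in \eqref{test} diverges. Then, for any $c,L>0$, no
controller on $S$ synchronizes $\F_{L,\omega}$ in finite time.
\end{theorem}

\begin{proof}
Put $q=\nu-3$. Replacing $\omega$ by $\min\{\omega,L\}$, we may assume that
$\omega\le L$. For $2\le j\le\nu-1$, choose a finite set
$\Lambda_j=-\Lambda_j$ which spans the range of $\Pi_j$. By \eqref{G}, we can
require that $\ell^T\one_I\ne0$ for all $\ell\in\Lambda_{\nu-1}$ and all
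nonempty $I$ disjoint from $S$. For $\lambda\ge1$ let
\[
\Lambda(\lambda)=\Big\{\sum_{j=2}^{\nu-1}\lambda^{j+1-\nu}\ell_j:
\ell_j\in\Lambda_j\Big\},\qquad
V_\lambda(y)=\max_{\ell\in\Lambda(\lambda)}\ell^Ty .
\]
Uniformly in $\lambda$, $V_\lambda(y)$ is comparable to
$\sum_{j\ge2}\lambda^{j+1-\nu}\|\Pi_jy\|$. Put $h=\max_{i\notin S}|y_i|$. The
number $\ell_j^TAy$ depends only on the $\Pi_iy$ with $i\ge j-1$. So for
$\ell\in\Lambda(\lambda)$,
\begin{equation}\label{drift}
|\ell^TAy|\le C\big(\lambda V_\lambda(y)+\lambda^{-q}h\big),\qquad
V_\lambda(y)\le Ch,\qquad V_{2\lambda}\ge2^{-q}V_\lambda .
\end{equation}

Let $h>0$, and take $i\notin S$ with $|y_i|=h$. Between $0$ and $y_i$ there is
an open interval of length $h/m$ which contains no $y_j$ with $j\notin S$. Let
$\phi(0)=0$, and let $\phi'$ be plus or minus the symmetric tent function of
height $\omega(h/2m)$ on this interval. By concavity, $\phi'$ has modulus
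$\omega$. Outside $S$, the vector $\phi(y)$ equals
$\pm\frac{h}{2m}\omega(\frac{h}{2m})\one_I$ with $I\ne\emptyset$.

Now $\ell$ vanishes on $S$, and $|\ell^T\one_I|$ is bounded away from zero for
large $\lambda$. So the right choice of sign gives, by concavity and
\eqref{drift},
\[
\ell^T\phi(y)\ge\mu\,h\,\omega(V_\lambda(y))
\]
with a constant $\mu>0$. Put $M=cC/\mu$. For large $\lambda$, it follows that
\eqref{hyp} holds for $V_\lambda$ with $\kappa=cC\lambda$ wherever
$\omega(V_\lambda(y))\ge M\lambda^{-q}$.

For large $j$, let $r_j$ be the least solution of $\omega(r)=M2^{-jq}$. Then
$r_j>0$, and $r_j\le2^{-q}r_{j-1}$ by concavity. Suppose that
$V_{2^j}(y)\ge2^{-q}r_{j-1}$ at some time. Lemma \ref{evade}, with
$\lambda=2^j$ and $r=r_j$, keeps $V_{2^j}(y)\ge r_j$ for a time
\[
T_j=\frac{2^{-j}}{3cC}\Big(\log\frac{r_{j-1}}{r_j}-q\log2\Big)\ge0 .
\]
At its end $V_{2^{j+1}}(y)\ge2^{-q}r_j$ by \eqref{drift}, so we can continue
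with $j+1$.

If $y(0)\notin K_{\nu-2}$, then $\inf_\lambda V_\lambda(y(0))>0$, and the
process can start at $t=0$ with a large $j$. Finally,
\[
\int_{r_j}^{r_{j-1}}\omega(r)^{1/q}\,\frac{dr}{r}
\le M^{1/q}\,2^{1-j}\log\frac{r_{j-1}}{r_j},
\]
so $\sum_jT_j=\infty$. We have thus built $f\in\F_{L,\omega}$ with $y(t)\ne0$
for all $t\ge0$.
\end{proof}

Lemma \ref{gen} and Theorems \ref{static} and \ref{dini} give the following
consequence at once.

\begin{corollary}
Consider the complete directed graph with generic weights and sufficiently
strong coupling. Then $p$ controllers can synchronize $\F_{L,\omega}$ in finite
time if and only if $\nu=\lceil m/p\rceil$ is at most $3$ or satisfies
\eqref{test}. If $\omega(r)=|\log r|^{-a}$ near $0$, with $a>0$, the least
number of controllers is
\[
\Big\lceil\frac{m}{\lceil a\rceil+2}\Big\rceil .
\]
If $\omega(r)=r^a$ with $0<a\le1$, one controller suffices.
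\end{corollary}

\section{Examples}

In this section, we apply the results to three small networks.

{\bf Example 1.} The simulations in \cite{LLC} use
\[
A=\begin{pmatrix}-3&1&2\\2&-4&2\\2&1&-3\end{pmatrix}.
\]
For $S=\{i\}$, the space $K_1$ consists of the vectors whose other two entries
are equal, and it is invariant under $A$. Any two nodes give $K_1=\R^3$. So
$N(A)=2$, which shows that genericity is needed for the value
$\lceil m/3\rceil$. If the second row is changed to $(3,-5,2)$, then $S=\{1\}$
has index $3$. One continuous controller then suffices for $\F_L$ under strong
coupling.

{\bf Example 2.} Let $S=\{1\}$ and
\[
A=\begin{pmatrix}-3&1&1&1\\1&-1&0&0\\2&0&-2&0\\4&0&0&-4\end{pmatrix}.
\]
Here $\nu=4$, and $K_2^\perp$ is spanned by $(0,8,-6,1)^T$. No nonempty subset
of $\{8,-6,1\}$ has sum zero, so \eqref{G} holds. By Theorems \ref{nec} and
\ref{single}, a controller at node $1$ cannot synchronize $\F_L$ in finite
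time, however strong the coupling. For strong coupling, it can synchronize
$\F_{L,\omega}$ in finite time exactly when the Dini condition
$\int_0^1\omega(r)\,dr/r<\infty$ holds.

{\bf Example 3.} Let $S=\{1\}$ and
\[
A=\begin{pmatrix}-1&0&1&0\\1&-1&0&0\\1&0&-2&1\\0&1&0&-1\end{pmatrix}.
\]
Again $\nu=4$. The vector $v=b_2+b_3\in K_1$ has $P(v)=\R v$, so
$K_0\to K_1\to K_2\to\R^4$ are steps and $S$ is forcing. If $a_{31}$ is changed
to any other positive value, with $a_{33}$ adjusted, then $S$ is no longer
forcing by Theorem \ref{single}. Thus equal weights, which destroy
controllability in Example 1, help here: nodes with equal errors receive the
same unknown term.

\end{document}
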